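# Hard-Margin Active Linear Regression Is Inherently Sequential

Claude

*Autonomous unpublished manuscript*

**Abstract**

In hard-margin active linear regression, a learner measures a linear function, with noise, at chosen points of a pool. It must then predict the function accurately on the whole pool. We determine the largest possible benefit of letting measurements depend on earlier outcomes, and show that obtaining it can take polynomially many rounds. On every pool and for every kernel, if $N$ sequential measurements suffice, then $O(N^{3/2})$ measurements chosen in advance suffice, at a constant-factor loss in accuracy. Conversely, we construct pools on which the best $r$-round learner needs $N^{3/2-o(1)}/r$ measurements for every $r\le\sqrt N$, while a sequential learner needs only $N$.

## 1. Introduction

This paper studies the role of feedback in experiment design, in the model of Hazan & Karnin (2014). There, a regressor is acceptable only if its error is below a threshold at every data point.

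Feedback is expensive in the applications of this model. A medical study can test many patients at once, but each new wave must wait for the results of the previous one. A recommendation system can run millions of trials a day, yet it may revise its plan only overnight. The designer therefore cares about the number of rounds as well as the number of measurements.

Formally, a pool $\mathcal K$ of $n$ points and an unknown regressor $w^*$ lie in the unit ball of $\mathbb R^d$. A query at $x\in\mathcal K$ returns $\langle x,w^*\rangle$ plus noise, and all $n$ values must be predicted to within $\varepsilon$. Since $d$ is unrestricted, this includes kernel (support-vector) regression with a norm constraint.

Hazan and Karnin showed that $O(d\log n/\varepsilon^2)$ queries suffice, and asked for a characterization of the query complexity of kernel and other non-linear models. Their query locations do not depend on the responses. Later methods tailor the design to the pool and revise it a logarithmic number of times. This seems natural, because the covariance of a least-squares estimate does not depend on the responses at all. **Can a few rounds of experiments always match a fully sequential learner?**

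Our main contribution is a negative answer, with the largest separation that the model permits. There are pools on which, at constant accuracy, the query complexity with $r$ rounds is

$$N^{1-o(1)}\cdot\max\{1,\sqrt N/r\}\qquad\text{for all }r\text{ simultaneously.}$$

On these pools, $N^{o(1)}$ rounds are essentially no better than one, and optimal learning takes $N^{1/2-o(1)}$ rounds. This is about one round for each bit learned, since $N$ queries reveal only $O(\sqrt N)$ bits about $w^*$. We also prove that, allowing a constant-factor loss in accuracy, no pool has a gap larger than $O(\sqrt N)$.

These results constrain the characterization sought by Hazan and Karnin. Fixed designs determine the query complexity of kernel regression up to the power $3/2$. No complexity measure attained by a learner with subpolynomially many rounds can improve on that power.

### 1.1. Related work

**Experiment design:** For linear problems on symmetric convex sets, adaptivity is of essentially no use to deterministic algorithms with exact measurements (Gal & Micchelli, 1980). In the noisy setting, pool-dependent designs and phased algorithms were developed by Fiez et al. (2019), Katz-Samuels et al. (2020) and, for kernels, Camilleri et al. (2021).

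The closest earlier result is that of Maiti, Xu & Jamieson (2026). They give an action set on which adaptive $\varepsilon$-best-arm identification beats every non-adaptive method by a polynomial factor. Our theorem applies to that task as well, for regressors in the unit ball. It separates sequential learners from learners that have polynomially many rounds.

**Limited adaptivity:** Known results for linear measurements involve few rounds. Unstructured best-arm problems need about $\log^* n$ rounds (Agarwal et al., 2017). Linear bandits attain nearly the worst-case optimal regret with $O(\log\log T)$ batches (Ruan et al., 2021). Kacham & Woodruff (2023) prove a nearly logarithmic round lower bound for low-rank matrix recovery. We know of no earlier polynomial round lower bound for noisy linear regression over a Euclidean ball.

**Coding and pseudorandomness:** Canonne & Gur (2018) use locally decodable codes to prove an adaptivity hierarchy in property testing. Our pool combines a sliding-window code, as in sequential decoding (Wozencraft, 1957), with the Reed–Muller construction of Shaltiel & Umans (2005). The sweep by two interleaved curves in Section 4 is their reconstruction procedure. What we add is a Euclidean embedding in which this procedure saves noisy measurements, and a proof that the saving cannot be obtained in parallel.

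## 2. Preliminaries

Let $B$ be the Euclidean unit ball, let $\mathcal K\subset B$ have $n$ points, and let $w^*\in B$. A query at $x$ returns $\langle x,w^*\rangle+\xi$, where the fresh noise satisfies $\mathbf E\xi=0$ and $\mathbf Ee^{t\xi}\le e^{t^2/2}$. Two special cases are *Gaussian responses*, with $\xi\sim N(0,1)$, and *binary responses*, which take values in $\{\pm1\}$. Any unbiased response in $[-1,1]$ is also covered.

A learner outputs numbers $\hat y_x$. For every $w^*$ and every admissible noise, it must satisfy, with probability at least $2/3$,

$$|\hat y_x-\langle x,w^*\rangle|\le\varepsilon\qquad\text{for all }x\in\mathcal K. \tag{1}$$

In each *round* the learner submits a batch of queries and then receives their responses. The batch and its size may depend on earlier rounds and on internal randomness. Let $Q_r(\mathcal K,\varepsilon)$ be the least total query budget with which $r$ rounds suffice. We write $r=\infty$ when rounds are unrestricted.

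**Theorem 1 (Main theorem).** *Fix $0<\varepsilon\le 1/5$ and $0<\eta<1$. For every sufficiently large $N$ there is a pool $\mathcal K$, of dimension at most $N$ and with $\ln n\le\sqrt N$, such that for all $1\le r\le\infty$,*

$$N^{1-\eta}\max\Big\{1,\frac{\sqrt N}{r}\Big\}\le Q_r(\mathcal K,1/5)\le Q_r(\mathcal K,\varepsilon)\le N\max\Big\{1,\frac{\sqrt N}{r}\Big\}.$$

*The lower bound holds for Gaussian responses and for binary responses. It holds even if the learner may query any point of $B$, and even if it only has to find a point of $\mathcal K$ whose value is within $2/5$ of the maximum.*

The next theorem, proved in Section 3, shows that the exponent $3/2$ is optimal.

**Theorem 2.** *There is an absolute constant $C$ such that, for every pool and every $\varepsilon>0$,*

$$Q_1(\mathcal K,8\varepsilon)\le C\,Q_\infty(\mathcal K,\varepsilon)^{3/2}.$$

### 2.1. Bounding information by prediction

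Let $w^*$ be random. Suppose that a response $y$ has mean $\mu$ given $w^*$ and a history $\mathcal H$, and let $\hat\mu$ be a function of $\mathcal H$. Then

$$I(w^*;y\mid\mathcal H)\le 2\,\mathbf E(\mu-\hat\mu)^2 \tag{2}$$

for Gaussian responses, and for binary responses if $|\mu|\le1/2$. Indeed, the left side is at most the expected Kullback–Leibler divergence from the law of $y$ to any law determined by $\mathcal H$. In the binary case, clip $\hat\mu$ to $[-1/2,1/2]$ and bound the divergence by $(\mu-\hat\mu)^2/(1-\hat\mu^2)$.

Our predictions come from gradient descent. The following is a variant of the analysis of Cesa-Bianchi, Long & Warmuth (1996). We will need the comparator $\zeta$ to be allowed to depend on the future.

**Lemma 3.** *For $i\le m$, let $y_i=\mu_i+\xi_i$ be adapted to a filtration. Suppose that the bounded numbers $\mu_i$ and the vectors $\phi_i$ are predictable, that $\|\phi_i\|^2\le\Lambda$, and that $\xi_i$ has conditional mean $0$ and conditional variance at most $1$. For $\tau\ge2\Lambda$ put*

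$$\omega_1=0,\qquad\hat\mu_i=\langle\omega_i,\phi_i\rangle,\qquad\omega_{i+1}=\omega_i+(y_i-\hat\mu_i)\phi_i/\tau .$$

*Then every bounded random vector $\zeta$ satisfies*

$$\mathbf E\sum_i(\mu_i-\hat\mu_i)^2\le2\,\mathbf E\sum_i(\mu_i-\langle\zeta,\phi_i\rangle)^2+4\tau\,\mathbf E\|\zeta\|^2+\frac{4m\Lambda}{\tau}.$$

*Proof.* Write $c_i=\langle\zeta,\phi_i\rangle$. Expanding $\|\omega_{i+1}-\zeta\|^2$ and telescoping gives

$$\sum_i(\hat\mu_i-y_i)(\hat\mu_i-c_i)\le\frac\tau2\|\zeta\|^2+\frac{\Lambda}{2\tau}\sum_i(\hat\mu_i-y_i)^2 .$$

The left side is at least

$$\frac12\sum_i(\hat\mu_i-\mu_i)^2-\frac12\sum_i(\mu_i-c_i)^2-\sum_i\xi_i\hat\mu_i-\frac\tau2\|\zeta\|^2-\frac1{2\tau}\Big\|\sum_i\xi_i\phi_i\Big\|^2 .$$

We have $\mathbf E\xi_i\hat\mu_i=0$, $\mathbf E\|\sum_i\xi_i\phi_i\|^2\le m\Lambda$ and $\mathbf E(\hat\mu_i-y_i)^2\le\mathbf E(\hat\mu_i-\mu_i)^2+1$. Take expectations and rearrange, using $\Lambda/(2\tau)\le1/4$. □

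**Corollary 4.** *Suppose that a learner with $m\ge1$ queries identifies $w^*$ in a finite set $\mathcal W\subset B$ with probability at least $2/3$. Assume that the responses are Gaussian, or that they are binary and $\mathcal W\subset B/2$. Then*

$$\tfrac23\ln|\mathcal W|\le20\sqrt m+\ln2 .$$

*Proof.* Let $w^*$ be uniform on $\mathcal W$. Apply Lemma 3 with $\phi_i$ the $i$-th query, $\zeta=w^*$ and $\tau=2\sqrt m$. By (2), the transcript has mutual information at most $20\sqrt m$ with $w^*$. Now use Fano's inequality. □

## 3. A limit on the value of feedback

Let $N=Q_\infty(\mathcal K,\varepsilon)$. We may assume $N\ge1$. We first extract a fixed design from an optimal sequential learner, using the duality between two-point tests and linear estimators (Donoho, 1994).

**Lemma 5.** *For every nonempty $\mathcal K'\subseteq\mathcal K$, one round of $O(N\ln(2|\mathcal K'|))$ queries to $\mathcal K$ achieves (1) on $\mathcal K'$ with probability at least $2/3$.*

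*Proof.* Let $P_w$ be the law of the sequential learner's transcript and output under Gaussian responses, padded to exactly $N$ queries. Let $\lambda$ be the law of a uniformly chosen query under $P_0$, and put $\|w\|_\lambda^2=\mathbf E_{z\sim\lambda}\langle z,w\rangle^2$. Then $\mathrm{KL}(P_0\|P_{\pm w})=N\|w\|_\lambda^2/2$. Pinsker's inequality gives

$$\mathrm{TV}(P_w,P_{-w})\le\sqrt N\|w\|_\lambda .$$

Fix $x\in\mathcal K$. If $w\in B$ and $|\langle x,w\rangle|>\varepsilon$, the sign of $\hat y_x$ shows that this distance is at least $1/3$. By scaling, every vector $w$ satisfies

$$|\langle x,w\rangle|\le\varepsilon\max\{\|w\|,\,3\sqrt N\|w\|_\lambda\}.$$

The Hahn–Banach theorem supplies a vector $v$ and a function $\psi$ with $\|v\|+\|\psi\|_{L_2(\lambda)}\le\varepsilon$ such that

$$\langle x,w\rangle=\langle v,w\rangle+3\sqrt N\,\mathbf E_{z\sim\lambda}\psi(z)\langle z,w\rangle\qquad\text{for all }w.$$

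Query $z\sim\lambda$, receive $y$, and form $3\sqrt N\psi(z)y$. This estimator has bias at most $\|v\|$ and variance at most $18N\|\psi\|_{L_2(\lambda)}^2$. By Chebyshev's inequality, the mean of $72N$ copies is $\varepsilon$-accurate with probability at least $3/4$. Take the median of $O(\ln(2|\mathcal K'|))$ such means and apply a union bound. The same queries serve every $x$. □

*Proof of Theorem 2.* Write $\|w\|_{\mathcal K}=\max_{x\in\mathcal K}|\langle x,w\rangle|$. Let $\mathcal W\subset B$ be a maximal set whose pairwise distances in this seminorm exceed $2\varepsilon$. Corollary 4 gives $\ln|\mathcal W|=O(\sqrt N)$.

We use minimum-distance selection (Yatracos, 1985). For every pair in $\mathcal W$, put into $\mathcal K'$ a point at which their distance is attained. Lemma 5 gives $\varepsilon$-accurate estimates on $\mathcal K'$ from $O(N^{3/2})$ queries. Output the $\hat w\in\mathcal W$ whose largest deviation from these estimates is least.

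By maximality, some $w_0\in\mathcal W$ has $\|w_0-w^*\|_{\mathcal K}\le2\varepsilon$. Both $w_0$ and $\hat w$ therefore deviate from the estimates by at most $3\varepsilon$. Hence $\|\hat w-w_0\|_{\mathcal K}\le6\varepsilon$ and $\|\hat w-w^*\|_{\mathcal K}\le8\varepsilon$. □

## 4. Our pool and its learner

Fix $\varepsilon\le1/5$ and an integer $h\ge3$. From now on, constants may depend on $\varepsilon$ and $h$ only. Let $q$ be a sufficiently large prime, let $L=q^h$, and let $k\in\{q,q^2,\dots,q^{h-1}\}$. We construct a pool $\mathcal K_k$ with the following property.

**Theorem 6.** *For $3\le r\le\infty$, an $r$-round learner achieves (1) on $\mathcal K_k$ with probability $1-O(1/q)$, using $O\big(q^2L^2(1+L/r)\ln^2q\big)$ queries.*

The idea is to write each symbol of a codeword in a direction that is determined by the preceding symbols. A learner that knows those symbols can aim its queries and read the next one cheaply. A learner that does not know them pays for the dimension of the space in which the direction is hidden.

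The difficulty is that $w^*$ is an arbitrary point of $B$. It may be only weakly correlated with a codeword, and any given chain of symbols may be broken. The learner therefore advances along many chains at once and repairs the breaks by list decoding.

### 4.1. Constructing the pool

Define

$$\theta=\frac{\varepsilon^2}{12},\qquad\ell=\Big\lceil\frac{800}{\varepsilon^2\theta}\Big\rceil,\qquad p=\Big\lceil\frac{2\ell}{\theta}\Big\rceil,\qquad\beta=p^{-2},\qquad\nu=\lceil(h+1)\log_2q\rceil .$$

The *positions* are the $L$ elements of the field $\mathbb F=\mathbb F_{q^h}$, identified with $\mathbb F_q^h$ by a choice of basis. Let $\alpha$ generate the multiplicative group of $\mathbb F$. Let $\mathcal F$ be the set of polynomials $f:\mathbb F_q^h\to\mathbb F_q$ of degree at most $\Delta=\lfloor\beta q/(2\nu)\rfloor$. By the Schwartz–Zippel lemma, two distinct members agree on at most $\beta L$ positions. Since $\Delta$ is of order $q/\ln q$,

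$$L/\sqrt q\le\ln|\mathcal F|=\binom{\Delta+h}{h}\ln q\le L\ln q. \tag{3}$$

The *window* of $f$ at a position $a$ is

$$f[a]=\big(f(a),f(\alpha^{-1}a),\dots,f(\alpha^{1-k}a)\big)\in\mathbb F_q^k .$$

Put $G=L/k$, $D=LG$ and $d=qD\le L^2$. Divide the coordinates of $\mathbb R^d$ into *cells* of size $G$, indexed by $(a,b)\in\mathbb F\times\mathbb F_q$. For each position $a$ and each $y\in\mathbb F_q^k$, fix a vector $g_{a,y}$ with entries $\pm1$ on the cell $(a,y_1)$ and $0$ elsewhere. This section works for any signs. We choose them in Section 5.1.

The pool $\mathcal K_k$ has two kinds of points:

- the *targets* $u_f=D^{-1/2}\sum_{a}g_{a,f[a]}$, for $f\in\mathcal F$;
- the *probes* $\varepsilon g/\sqrt G$, for every $g$ with entries $\pm1$ on one cell and $0$ elsewhere.

The targets are unit vectors. Different cells are orthogonal, so

$$|\langle u_f,u_{f'}\rangle|\le\beta\qquad\text{for }f\ne f'. \tag{4}$$

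### 4.2. Algorithm and its analysis

Fix $w^*\in B$, and call $f$ *relevant* if $|\langle u_f,w^*\rangle|>\varepsilon$. The prediction $0$ is acceptable at every probe and every irrelevant target. It is therefore enough to find a short list containing the relevant polynomials.

There are at most $2/\varepsilon^2$ of them. Indeed, summing $j$ relevant targets with suitable signs and using (4) gives $j^2\varepsilon^2\le j+j^2\beta$, and $\beta\le\varepsilon^2/2$.

Let $w^*_{a,b}$ be the restriction of $w^*$ to a cell, and set

$$e_{a,b}=\sqrt L\,\|w^*_{a,b}\|,\qquad s_{a,y}=\sqrt{L/G}\,\langle g_{a,y},w^*\rangle .$$

Then $|s_{a,y}|\le e_{a,y_1}$, $\sum_{a,b}e_{a,b}^2\le L$, and $\langle u_f,w^*\rangle=\frac1L\sum_as_{a,f[a]}$.

A cell is *visible* if $e_{a,b}\ge\varepsilon/20$. A position is *crowded* if more than $\ell$ of its cells are visible. At most $400L/\varepsilon^2$ cells are visible, so at most $\theta L/2$ positions are crowded.

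A position $a$ is *strong for $f$* if $|s_{a,f[a]}|\ge\varepsilon/2$. If a fraction $\rho$ of the positions is strong for $f$, Cauchy–Schwarz gives $|\langle u_f,w^*\rangle|\le\varepsilon/2+\sqrt\rho$. Thus a relevant $f$ has at least $3\theta L$ strong positions.

**Lemma 7.** *There are two one-round tests, each with error probability at most $q^{-h-3}$.*

1. *The blind test of $(a,b)$ uses $O(D\ln^2q)$ queries. It accepts if $e_{a,b}\ge\varepsilon/2$, and rejects if the cell is not visible.*
2. *The keyed test of $(a,y)$ uses $O(L\ln q)$ queries. It accepts if $|s_{a,y}|\ge\varepsilon/2$, and rejects if the cell $(a,y_1)$ is not visible.*

*Proof.* The probe in direction $g_{a,y}$ has mean response $\varepsilon s_{a,y}/\sqrt L$. The keyed test estimates $|s_{a,y}|$ to within $\varepsilon/20$ by repetition and compares the result with $\varepsilon/4$.

For the blind test, draw uniform signs $g$ on the cell and let $X=\sqrt L\langle g,w^*\rangle$. Then $\mathbf EX^2=e_{a,b}^2$ and $\mathbf EX^4\le3e_{a,b}^4$. If $e_{a,b}\ge\varepsilon/2$, the Paley–Zygmund inequality gives $\Pr[|X|\ge\varepsilon/4]\ge3/16$. If the cell is not visible, Chebyshev's inequality gives $\Pr[|X|\ge3\varepsilon/20]\le1/9$.

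Draw $O(\ln q)$ such vectors, and estimate each $X$ to within $\varepsilon/20$ using $O(D\ln q)$ queries. Accept if at least a $0.15$ fraction of the estimates have absolute value at least $\varepsilon/5$. Since $1/9<0.15<3/16$, Hoeffding's inequality finishes the proof. □

A *curve* is a polynomial of degree less than $2\nu$ with coefficients in $\mathbb F$, viewed as a map $c:\mathbb F_q\to\mathbb F$. A *local polynomial* is a univariate polynomial over $\mathbb F_q$ of degree at most $\beta q$. For $f\in\mathcal F$, the composition $f\circ c$ is a local polynomial.

Following Shaltiel & Umans (2005), draw uniformly random disjoint sets $Z_0,Z_1\subset\mathbb F_q$ of size $\nu$, and an independent uniform curve $c_0$. Let $c_1$ be the curve that equals $c_0$ on $Z_1$ and $\alpha c_0$ on $Z_0$. Define $c_0,\dots,c_{2L-1}$ by $c_{j+2}=\alpha c_j$. Then

$$c_j=c_{j-1}\quad\text{on }Z_{j\bmod2}. \tag{5}$$

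Given $(Z_0,Z_1)$, the map $c_0\mapsto c_j$ is a bijection. Hence each $c_j$ is uniform and independent of $(Z_0,Z_1)$.

Call a local polynomial $P$ *plausible for $c$* if, for at least $\theta q$ values of $z$, the position $c(z)$ is not crowded and the cell $(c(z),P(z))$ is visible.

**Lemma 8.** *Every curve has fewer than $p$ plausible polynomials. With probability $1-O(1/q)$, we have $c_0(0)\neq0$ and the following hold for all $j<2L$.*

1. *The position $c_j(z)$ is crowded for at most $\theta q$ values of $z$.*
2. *For every relevant $f$, it is strong for $f$ for at least $2\theta q$ values of $z$.*
3. *No two distinct polynomials plausible for $c_j$ agree on all of $Z_{j\bmod 2}$.*

*Proof.* At most $\ell q$ pairs $(z,b)$ have $c(z)$ not crowded and $(c(z),b)$ visible. The graph of a plausible polynomial contains at least $\theta q$ of these pairs, and two graphs share at most $\beta q$. With $p$ plausible polynomials, inclusion–exclusion would give $\ell q\ge p\theta q-p^2\beta q/2\ge2\ell q-q/2$, which is false.

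The points of $c_j$ are uniform and $(2h+2)$-wise independent. Each count in items 1 and 2 therefore has $(2h+2)$-th central moment $O(q^{h+1})$. It deviates from its mean by $\theta q/2$ with probability $O(q^{-h-1})$. Given $c_j$, item 3 fails with probability at most $p^2\beta^\nu=O(q^{-h-1})$. Take a union bound over the $2L$ curves and the $O(1)$ relevant polynomials. Finally, $\Pr[c_0(0)=0]=1/L$. □

**Algorithm 1: Sweep**

1. Draw the curves. Cut $\{0,\dots,2L-1\}$ into $O(1+L/r)$ *segments* of at most $r-2$ consecutive indices. Process the segments in parallel.
2. In the first round, run the blind test on $(c_j(z),b)$ for all $z,b\in\mathbb F_q$ and all $j$ among the first $2k$ indices of each segment.
3. Say that a local polynomial $P$ *passes at $j$* if the test associated with $(c_j(z),P(z))$ accepts for at least $2\theta q$ values of $z$. Each polynomial that passes at the first index of a segment starts a *thread*. Abort if a segment has $p$ or more threads.
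4. Extend each thread $\dots,P_{j-2},P_{j-1}$ through its segment as follows.
   - If $j$ is beyond the first $2k$ indices, spend one round on keyed tests. For this thread, the test associated with $(c_j(z),b)$ is the keyed test at $c_j(z)$ with window $\big(b,P_{j-2}(z),\dots,P_{j-2(k-1)}(z)\big)$.
   - Let $P_j$ be any polynomial that passes at $j$ and agrees with $P_{j-1}$ on $Z_{j\bmod2}$. If there is none, discard the thread.
5. Call $f\in\mathcal F$ a *candidate* if every segment has a thread with $P_j=f\circ c_j$ throughout. Abort if there are $p$ or more candidates.
6. In the last round, estimate the value of each candidate's target from $O(\ln q)$ queries. Predict $0$ at all other points.

*Proof of Theorem 6.* The algorithm uses at most $r$ rounds. The blind tests cost $O(kq^2D\ln^2q)=O(q^2L^2\ln^2q)$ per segment. The keyed tests cost $O(q^2L^2\ln q)$ in total. There are $O(Lq^2)$ tests, so with probability $1-O(1/q)$ none errs and the conclusions of Lemma 8 hold. Assume this.

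Only visible cells are accepted. By item 1 of Lemma 8, every polynomial that passes at $j$ is thus plausible for $c_j$. In particular, step 3 does not abort.

Let $f$ be relevant. By item 2, $f\circ c_j$ passes whenever the tests are blind, or are keyed by a thread that has so far followed $f$. So in every segment some thread starts by following $f$. At each later index, $f\circ c_j$ is an admissible extension by (5), and it is the only one by item 3. Hence $f$ is a candidate.

Suppose there were $p$ candidates. In every segment, two of them would share a thread. The points $c_{2i}(0)=\alpha^ic_0(0)$ exhaust the nonzero positions, so at each nonzero position two of the $p$ candidates would agree. This gives $L-1\le\binom p2\beta L<L/2$, which is false. So step 5 does not abort, and step 6 succeeds with probability $1-O(1/q)$. □

## 5. The Few-Round Case

We now show that, for suitable signs, fewer than about $k$ rounds are of little use on $\mathcal K_k$.

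**Theorem 9.** *The vectors $g_{a,y}$ can be chosen so that the following holds for Gaussian and for binary responses. Let $w^*=u_f/2$, with $f$ uniform in $\mathcal F$. A learner that queries points of $B$ in $r\le k/q$ rounds, and identifies $f$ with probability at least $2/3$, needs at least $L^3/(q^2k)$ queries.*

In each round we separate the windows that the learner can nearly guess from those that it cannot. Windows of the first kind overlap so much that revealing all of them gives away little information. Windows of the second kind contribute a vector with which no batch of queries can be well aligned.

### 5.1. Choosing the signs

For a set $T$ of positions, let $\overline T=\{\alpha^{-i}a:a\in T,\ 0\le i<k\}$ be the set of positions read by its windows. Suppose that $f$ is random, and let $\pi_a$ be the law of $f[a]$. Call $a$ *heavy* if $\pi_a(f[a])\ge d^{-2}$, and *light* otherwise.

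**Lemma 10.** *The signs can be chosen so that the following holds for every random pair $(f,T)$, with $f\in\mathcal F$, in which $T$ almost surely consists of light positions. Let $S$ be a fixed set of positions on which the values of $f$ are deterministic. Put*

$$v=D^{-1/2}\sum_{a\in T}g_{a,f[a]},\qquad\kappa=|T|+|\overline T\setminus S| .$$

*Then, for every fixed positive semidefinite matrix $M$,*

$$\mathbf E\,v^\top Mv\le\frac CD\Big(\operatorname{tr}M+\|M\|\,(1+\mathbf E\kappa)\ln q\Big).$$

*Proof.* An *array* consists of a set $S$ of positions, a function $\varphi:S\to\mathbb F_q$, sets $T_1,\dots,T_d$ of positions, and extensions $\varphi_i$ of $\varphi$ to $S\cup\overline{T_i}$. We require the pairs $(a,\varphi_i[a])$, over all $i$ and all $a\in T_i$, to be distinct. The array's *size* is $\sigma=\sum_i(|T_i|+|\overline{T_i}\setminus S|)$. Its *matrix* $X$ is the $d\times d$ matrix with columns $\sum_{a\in T_i}g_{a,\varphi_i[a]}$.

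An array is specified by $\varphi$ and by $\sigma$ triples. Each triple gives a column, a position, and either a symbol or a mark of membership in $T_i$. The number of arrays of size $\sigma$ is therefore at most

$$(q+1)^L\big(dL(q+1)\big)^\sigma\le q^{C_1(L+\sigma)},\qquad C_1=3h+2 .$$

Choose all signs independently and uniformly. For a fixed array, the nonzero entries of $X$ are then independent signs. For unit vectors $x,x'$ we have $\Pr[x^\top Xx'>4\sqrt d]\le e^{-8d}$. A union bound over pairs from a $1/4$-net of the sphere, of size at most $9^d$, gives $\Pr[\|X\|\le8\sqrt d]\ge1/2$.

We use the following inequality of Talagrand (1995). If $X$ is uniform on a cube $\{\pm1\}^j$ and $\mathcal C\subset\mathbb R^j$ is convex, then

$$\Pr[X\in\mathcal C]\cdot\Pr[\operatorname{dist}(X,\mathcal C)\ge t]\le e^{-t^2/16}.$$

It follows that, except with probability $2q^{-2C_1(L+\sigma)}$,

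$$X=X'+X'',\qquad\|X'\|\le8\sqrt d,\qquad\|X''\|_F^2\le32C_1(L+\sigma)\ln q. \tag{6}$$

The failure probabilities sum to less than one over all arrays. Fix signs for which (6) holds for every array.

Now take independent copies $(f_i,T_i)$, $i\le d$, of the given pair, and let $V$ have columns $\sqrt D\,v_i$. Delete $a$ from $T_i$ whenever $f_i[a]=f_j[a]$ for some $j\ne i$. By lightness, given $(f_i,T_i)$, each $a\in T_i$ is deleted with probability at most $1/d$. So the deleted part of $V$ has expected squared Frobenius norm at most $D$.

What remains is the matrix of an array whose expected size is at most $d\,\mathbf E\kappa$. Since $L\le D\le d$, (6) gives $V=X'+W$ with

$$\|X'\|\le8\sqrt d,\qquad\mathbf E\|W\|_F^2=O\big(d(1+\mathbf E\kappa)\ln q\big).$$

Finally,

$$dD\,\mathbf E\,v^\top Mv=\mathbf E\operatorname{tr}(V^\top MV)\le128\,d\operatorname{tr}M+2\|M\|\,\mathbf E\|W\|_F^2 .\qquad\square$$

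### 5.2. Query complexity lower bound

*Proof of Theorem 9.* By averaging, we may assume that the learner is deterministic. By padding, we may assume that it makes exactly $m$ queries, and that $r$ is a power of two with $r\le2k/q$. Put $\Lambda=1+\log_2r=O(\ln q)$.

**Announcements.** We enlarge the transcript for the purpose of the analysis. Let $\mathcal H_t$ consist of the responses and announcements of rounds $1,\dots,t-1$. It determines the queries of round $t$. Let $T_t$ be the set of heavy positions with respect to the law of $f$ given $\mathcal H_t$. Just before the responses of round $t$, we announce $T_t$ and the windows $f[a]$ for $a\in T_t$.

An announced window has posterior probability one afterwards, so $T_1\subseteq\dots\subseteq T_r$. Set $T_0=\emptyset$ and $T_{r+1}=\mathbb F$.

To describe an announcement, cut the cycle $1,\alpha,\alpha^2,\dots$ into $L/k$ runs of at most $k$ consecutive positions, and let $\{0\}$ be one more run. In each run record the first and last heavy positions, if any, together with their windows. These two windows determine all the windows between them, and hence also which of those positions are heavy.

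Given $\mathcal H_t$, a position has at most $d^2$ possible heavy windows. So the announcement takes at most $(1+kd^2)^{2(L/k+1)}$ values. The conditional entropies of all the announcements therefore sum to

$$O\big(r(L/k)\ln q\big)=O\big((L/q)\ln q\big). \tag{7}$$

**The unannounced part.** In round $t$, the unannounced part of $u_f$ is $D^{-1/2}\sum_{a\notin T_t}g_{a,f[a]}$. It changes from round to round, and a dyadic decomposition avoids paying for it $r$ times. For each dyadic interval $J=[s,s']$ of $\{1,\dots,r\}$, put

$$v_J=D^{-1/2}\sum_{a\in T_{s'+1}\setminus T_s}g_{a,f[a]} .$$

For each $t$, fix a partition $\mathcal J_t$ of $[t,r]$ into at most $\Lambda$ dyadic intervals. The unannounced part in round $t$ is then $\sum_{J\in\mathcal J_t}v_J$.

Let $A_J=\sum xx^\top$, summed over the queries of all rounds $t$ with $J\in\mathcal J_t$. These rounds satisfy $t\le s$, so $A_J$ is determined by $\mathcal H_s$. Also $\sum_J\operatorname{tr}A_J\le\Lambda m$.

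Set $\tau=D/q\ge2\Lambda$. Let $\Pi_J$ project onto the eigenspaces of $A_J$ with eigenvalue above $\tau$, and let

$$M_J=\tau\Pi_J+(I-\Pi_J)A_J .$$

Then $0\preceq M_J\preceq A_J$ and $\|M_J\|\le\tau$.

Apply Lemma 10 conditionally on $\mathcal H_s$, with

$$T=T_{s'+1}\setminus T_s,\qquad S=\overline{T_{s-1}},\qquad M=M_J .$$

Its hypotheses hold because positions outside $T_s$ are light, and the values of $f$ on $S$ have been announced. The corresponding $\kappa$ satisfies

$$\kappa_J\le\big(|T_{s'+1}|-|T_s|\big)+\big(|\overline{T_{s'+1}}|-|\overline{T_s}|\big)+\big(|\overline{T_s}|-|\overline{T_{s-1}}|\big).$$

Over the dyadic intervals of a given length, each of the three terms sums to at most $L$. Since $r\le L$, we get $\sum_J(1+\kappa_J)\le4L\Lambda$. Consequently

$$\mathbf E\sum_Jv_J^\top M_Jv_J=O\Big(\frac{\Lambda(m+\tau L\ln q)}{D}\Big). \tag{8}$$

**Predicting the responses.** Let the $i$-th query $x_i$ belong to round $t$. Subtract from its response the contribution of the announced windows, and call the result $y_i$. Given $f$ and the past, its mean is

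$$\mu_i=\tfrac12\sum_{J\in\mathcal J_t}\langle x_i,v_J\rangle .$$

The individual vectors $v_J$ depend on the future, but this sum does not.

In $\bigoplus_J\mathbb R^d$, let $\phi_i$ equal $x_i$ in the components $J\in\mathcal J_t$ and $0$ in the others. Then $\|\phi_i\|^2\le\Lambda$. Take the comparator $\zeta=\frac12(\Pi_Jv_J)_J$. By Cauchy–Schwarz,

$$\sum_i(\mu_i-\langle\zeta,\phi_i\rangle)^2+\tau\|\zeta\|^2\le\Lambda\sum_Jv_J^\top(I-\Pi_J)A_Jv_J+\tau\sum_J\|\Pi_Jv_J\|^2\le\Lambda\sum_Jv_J^\top M_Jv_J .$$

Apply Lemma 3, with the filtration generated by $f$ and the enlarged transcript. Its predictions $\hat\mu_i$ are functions of the preceding enlarged transcript alone. By (8), they satisfy

$$\mathbf E\sum_i(\mu_i-\hat\mu_i)^2=O\Big(\frac{\Lambda^2(m+\tau L\ln q)}{D}+\frac{m\Lambda}{\tau}\Big)=O\Big(\Big(\frac Lq+\frac{mq}{D}\Big)\ln^3q\Big). \tag{9}$$

**Counting information.** Apply the chain rule to the enlarged transcript. The announcements contribute at most (7). By (2), the responses contribute at most twice (9). On the other hand, Fano's inequality and (3) show that the total information about $f$ is at least $L/(2\sqrt q)$. Hence

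$$\frac{L}{2\sqrt q}\le C\Big(\frac Lq+\frac{mq}{D}\Big)\ln^3q .$$

For large $q$ this forces $m\ge DL/q^2=L^3/(q^2k)$. □

*Proof of Theorem 1.* Let $h=\lceil5/\eta\rceil$, and choose a prime $q$ between $\frac12N^{1/(2h+3)}$ and $N^{1/(2h+3)}$. Thus $q^3L^2\le N$. Let $\mathcal K$ be the union of the pools $\mathcal K_k$ for $k=q,\dots,q^{h-1}$, placed in orthogonal subspaces. Its dimension is at most $2L^2\le N$, and $\ln n=O(L\ln q)\le\sqrt N$.

For $r\ge3$, run Algorithm 1 on all components in parallel. By Theorem 6, this uses at most $\frac N2(1+\sqrt N/r)$ queries when $N$ is large. For $r\le2$, Lemma 5 with $\mathcal K'=\mathcal K$ gives $O(q^2L^3\ln^3q)\le N^{3/2}/2$ queries. This proves the upper bound.

For the lower bound, take $w^*=u_f/2$ in one component. The value of $u_f$ is $1/2$. Every other point of $\mathcal K$ has value less than $1/10$, by (4) and because a probe has value at most $\varepsilon/(2\sqrt L)$. So predictions accurate to $1/5$ identify $f$, and so does a point within $2/5$ of the maximum. Queries may be projected onto the component without changing their responses.

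Corollary 4 and (3) show that at least $L^2/q^2$ queries are needed for every $r$. If $r\le L/q^2$, choose the least power $k$ of $q$ with $k\ge qr$. Then $k\le\min\{q^{h-1},q^2r\}$, and Theorem 9 shows that $L^3/(q^4r)$ queries are needed. If $r>L/q^2$, this second bound follows from the first. Thus every $r$-round learner needs at least

$$\max\{q^{2h-2},\ q^{3h-4}/r\}\ \ge\ N^{1-\eta}\max\{1,\sqrt N/r\}$$

queries. The last inequality holds for large $N$ because $8.5/(2h+3)<\eta$. □

## 6. Conclusions and Open Questions

Feedback can reduce the cost of hard-margin linear or kernel regression from $N^{3/2-o(1)}$ queries to $N$. Up to a constant factor in the accuracy, the exponent $3/2$ cannot be increased. On our pools the saving is proportional to the number of rounds, up to $\sqrt N$ rounds and within subpolynomial factors. No method that recomputes a design subpolynomially many times can therefore be optimal on every pool, either for regression or for best-arm identification.

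We have not given a formula for the sequential complexity of an arbitrary kernel. Our upper bound for intermediate $r$ is also specific to our pools. Do $N^{1/2+o(1)}$ rounds always suffice to come close to the sequential optimum, or do some pools need still more?

Our pools are exponentially large, which Lemma 5 shows is necessary for a polynomial gap. They are also built for the purpose. It would be interesting to know whether familiar large pools, such as sets of paths, matchings or tensors, require polynomially many rounds.
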